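# Kernel-Based Q-Learning without Realizability: Minimax Rates for Dynamic Treatment Regimes with Smooth Rewards and Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based Q-learning finds dynamic treatment regimes (DTRs) at a polynomial, dimension-free rate when the optimal Q-functions lie in a reproducing kernel Hilbert space (RKHS). We determine what can be learned when only the rewards and transitions are smooth. With $T\ge2$ stages and $A$ treatments per stage, the logarithm of the minimax sample size for error $\epsilon$ is $A^{(T-1)/2}/\epsilon$, up to logarithmic factors per stage. The minimax error is exactly of order $1/\log n$ for two stages, and keeps this order up to powers of $\log\log n$ at every fixed horizon. The sample size is doubly exponential in the horizon. Distributed kernel Q-learning attains these rates, even when the number of machines is almost linear in $n$.

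**Key words:** Q-learning, dynamic treatment regimes, conditional mean embedding, distributed learning, minimax rate

## 1. Introduction

A chronic disease is treated in stages, and each decision should depend on how the patient has responded so far. A DTR is a sequence of rules for making these decisions. Q-learning estimates one from patient records by solving a regression problem at each stage, working backward from the last.

Wang, Wang and Lin (2023) solve these problems by distributed kernel ridge regression. They prove a generalization error of order $n^{-1/4}$ or better in any dimension, assuming that every optimal Q-function satisfies an RKHS source condition. They motivate this realizability assumption by the smoothness of the rewards. Three features of DTRs make that step delicate.

- **Interpretable assumptions:** Rewards are chosen by the investigator, and transitions describe the disease. Optimal Q-functions solve a nonlinear recursion, so their smoothness is much harder to judge.
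- **Repeated maximization:** A maximum of smooth functions has kinks, and the first Q-function contains $T-1$ nested maxima.
- **Retained history:** Kernel reinforcement learning often assumes that a transition maps every bounded function into the RKHS. This fails for histories with continuous covariates, since conditional expectation leaves functions of the past unchanged.

In this paper we drop realizability and assume smoothness of the rewards and transitions only.

### 1.1. Mathematical formulation of Q-learning for DTRs

At stage $t\le T$, a patient has state $s_t\in\mathcal S_t$ and receives treatment $a_t\in\mathcal A_t$. Write $h_t=(s_{1:t},a_{1:t-1})$ and $x_t=(h_t,a_t)$. The data are $n$ independent trajectories with $a_t\sim p_t(\cdot|h_t)$, $s_{t+1}\sim\rho_{t+1}(\cdot|x_t)$ and rewards $R_t=R_t(x_t,s_{t+1})$. With $r_t(x_t)=E[R_t|x_t]$ and $V^*_{T+1}=0$, the optimal Q-functions satisfy

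$$Q_t^*(x_t)=r_t(x_t)+E[V_{t+1}^*(h_{t+1})|x_t],\qquad V_t^*(h_t)=\max_aQ_t^*(h_t,a).\tag{1}$$

A DTR $\pi$ with value function $V_{\pi,1}$ has regret $\mathrm{Reg}(\pi)=E[V_1^*(s_1)-V_{\pi,1}(s_1)]$. The *generalization error* of a learner is the expected regret of its output.

### 1.2. Problem setting

We call a transition smooth if it maps RKHS functions of the next state boundedly to RKHS functions of the history. This is the standard condition behind conditional mean embeddings. We ask three questions about DTRs with smooth rewards and transitions.

**Problem 1.** How much regularity survives the recursion (1)?

**Problem 2.** What does kernel-based distributed Q-learning achieve?

**Problem 3.** Can any other method, such as deep Q-learning, do better?

### 1.3. Our contributions

- **Regularity:** At every fixed horizon, each $Q_t^*$ is uniformly within $\epsilon$ of a function of RKHS norm $\exp(\tilde O(1/\epsilon))$. Nesting the maxima does not raise the power of $1/\epsilon$.
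- **Generalization:** The algorithm of Wang, Wang and Lin has error $O((\log\log n)^{T-2}/\log n)$ without realizability. A second estimator attains the optimal power of the number of treatments.
- **Optimality:** Every learner has worst-case error at least of order $\min\{1,A^{(T-1)/2}/\log n\}$. Polynomial dimension-free rates therefore end at one stage.

Section 2 reviews related work. Section 3 describes the algorithms, and Section 4 states the results. All proofs are in the appendix.

## 2. Related Work and Comparisons

It is well known that maximization can misspecify the earlier regressions in Q-learning (Laber et al. 2014). Finite-sample analyses usually avoid this by assuming realizability, or a Bellman operator that maps bounded functions into the RKHS (Yang et al. 2020, Long et al. 2022). Hu and Simchi-Levi (2026) obtain dimension-dependent minimax exponents for online learning with Sobolev kernels. Singh et al. (2021) use conditional mean embeddings to evaluate fixed treatment sequences at polynomial rates. No maximum occurs in that problem.

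The closest works are Wang, Wang and Lin (2023) and Grünewälder et al. (2012). The former supplies our setting and main algorithm. The latter uses our notion of a smooth transition, and its Theorem 3.2 bounds regret through the error and norm of an RKHS approximation of $V^*$. It neither quantifies this trade-off nor proves a lower bound. To our knowledge, the minimax rate was unknown even for two stages.

Goel et al. (2017) approximate nested nonlinearities in an RKHS by composing polynomials. Here that method gives norm $\exp(O(\epsilon^{-(T-1)}))$ and error $(\log n)^{-1/(T-1)}$. Our improvement takes from multilevel Monte Carlo the idea of using accurate approximations rarely (Giles 2015, Syed and Wang 2023). It was also guided by the $\tilde O(1/\epsilon)$ quantum algorithms for nested expectations (Blanchet et al. 2025, Sun et al. 2026), and by quantum minimum finding (Dürr and Høyer 1996). Our proof uses only multiplication in the RKHS.

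The lower bound uses moment matching, as in Lepski et al. (1999), and recursively defined kernels, as in Zhang et al. (2016). Our second estimator adapts the minimum-distance idea of Yatracos (1985).

## 3. Kernel-Based Q-Learning without Realizability

Let $k_t$ be a continuous kernel on $\mathcal S_t$ with $k_t(s,s)\le\kappa$. Let $\mathcal H_t$, with norm $\|\cdot\|_t$, be the RKHS of $K_t=k_1\otimes\cdots\otimes k_t$. For regression we use the kernel

$$\bar K_t(x_t,x_t')=\kappa^{-t}K_t(s_{1:t},s'_{1:t})\,1\{a_{1:t}=a'_{1:t}\},$$

which is bounded by one. Its RKHS is denoted by $\mathcal F_t$.

The first algorithm is DKRR-DTR of Wang, Wang and Lin (2023). The case $m=1$ is their KRR-DTR.

- *Division:* Give each of $m$ machines $n_0=n/m$ trajectories. Set $\lambda=n_0^{-1/4}$ and $\bar Q_{T+1}=0$.
- *Local processing:* At stage $t$, form the responses $y=R_t+\max_a\bar Q_{t+1}(h_{t+1},a)$. Each machine minimizes its mean squared error plus $\lambda\|f\|_{\mathcal F_t}^2$.
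- *Synthesis:* Let $\bar Q_t$ be the average of the local solutions.
- *Iteration and decision-making:* Do this for $t=T,\dots,1$, and return the greedy DTR.

The second algorithm, MD-DTR, has parameters $B\ge1$ and $\epsilon_0\in(0,1]$. It uses a separate fold of $\lfloor n/T\rfloor$ trajectories at each stage. Put $\eta_t=5^{T-t}\epsilon_0$. Let $\psi_t$ be the odd function that is $0$ on $[0,2\eta_t]$, $1$ on $[3\eta_t,\infty)$, and linear in between.

Start from $\hat Q_{T+1}=0$. Let $y$ be $R_t$ plus the value of $\max_a\hat Q_{t+1}(h_{t+1},a)$ clipped to $[-1,1]$, and take

$$\hat Q_t\in\arg\min_f\max_{f'}\ \hat E\big[(y-f)\,\psi_t(f'-f)-\eta_t|\psi_t(f'-f)|\big].\tag{2}$$

Here $\hat E$ averages over the $t$-th fold, and $f,f'$ range over the ball of radius $B$ in $\mathcal F_t$. The output is again the greedy DTR. MD-DTR serves to locate the statistical limit, and we make no claim about its running time.

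## 4. Theoretical Behaviors

Throughout, $T\ge2$. The letters $c,C$ denote positive absolute constants unless stated otherwise. The first two assumptions are those of Wang, Wang and Lin, with rescaled rewards.

**Assumption 1.** Each $\mathcal S_t$ is a compact metric space, $|\mathcal A_t|\le A$, and $\sum_t\|R_t\|_\infty\le1$.

**Assumption 2.** We have $p_t(a|h_t)\ge1/\mu$ for all $t,h_t,a$.

We take $2\le A\le\mu$. For kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite.

**Assumption 3.** For all $t$, $1\preceq k_t$ and $k_t^2\preceq\kappa k_t$.

Thus the RKHS contains constants and is closed under products. The Laplace (Sobolev) kernel $1+e^{-|s-s'|}$ qualifies with $\kappa=4$ in every dimension, since comparing Fourier transforms gives $e^{-2|s-s'|}\preceq2e^{-|s-s'|}$.

For further examples, put

$$\Phi(z)=\sum_{j\ge0}(j+1)^{-2}(z/2)^j.\tag{3}$$

Since $\sum_{i+j=l}(i+1)^{-2}(j+1)^{-2}\le7(l+1)^{-2}$, the kernel $\Phi(k)$ qualifies with $\kappa=7$ for any continuous kernel $k$ bounded by $2$. Gaussian kernels are treated in Theorem 5.

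**Assumption 4.** There is $\Lambda\ge1$ such that, for all $t$ and $a_{1:t}$, $\|r_t(\cdot,a_{1:t})\|_t\le\Lambda$. For $t<T$ and every $g$ in the RKHS of $k_{t+1}$,

$$\big\|E[g(s_{t+1})\,|\,s_{1:t}=\cdot\,,a_{1:t}]\big\|_t\le\Lambda\|g\|_{k_{t+1}}.$$

For Laplace kernels on Euclidean balls, this covers infinitely smooth mean rewards and transition densities. It also covers dynamics that do no smoothing, such as $s_{t+1}=s_t$. Our bounds depend on $\Lambda$ only logarithmically. Write

$$\Gamma=\log(e\mu\kappa\Lambda),\qquad \ell(\epsilon)=1+T^{-1}\log(1/\epsilon),\qquad 0<\epsilon\le1.$$

Our first theorem answers Problem 1.

**Theorem 1.** *Under Assumptions 1–4, for every $t<T$, $a_{1:t}$ and $\epsilon$, there is $g\in\mathcal H_t$ with*

$$\|Q_t^*(\cdot,a_{1:t})-g\|_\infty\le\epsilon,\qquad \log\|g\|_t\le C^T\Gamma\,(\sqrt A\log A)^{T-t}\,\frac{\ell(\epsilon)^{T-t-1}}{\epsilon}.$$

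The next theorem answers Problem 2.

**Theorem 2.** *Under Assumptions 1–4, DKRR-DTR has generalization error at most $\epsilon$ if $\log m\le n_0^{1/4}$ and*

$$\log n_0\ge\Gamma\,(C\sqrt\mu\log^2\mu)^T\,\frac{\ell(\epsilon)^{T-2}}{\epsilon}.$$

Fix $T,\mu,\kappa,\Lambda$ and $\delta>0$. For every $m\le n^{1-\delta}$, the error is then $O((\log\log n)^{T-2}/\log n)$. The algorithm need not know $\Lambda$, and it reuses the same trajectories at all stages. MD-DTR improves the dependence on $\mu$.

**Theorem 3.** *Under Assumptions 1–4, MD-DTR with suitable $B$ and $\epsilon_0$ has generalization error at most $\epsilon$ if*

$$\log n\ge C^T\Gamma\,(\sqrt A\log A)^{T-1}\,\frac{\ell(\epsilon)^{T-2}}{\epsilon}.$$

We turn to Problem 3. In the following theorem, treatments are uniformly randomized, and the learner may know everything except the first transition.

**Theorem 4.** *(a) Let $\kappa\ge7$ and $\Lambda\ge\sqrt{8A}$. There are spaces and kernels, independent of $n$, on which every learner has generalization error at least*

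$$c\min\Big\{1,\frac{A^{(T-1)/2}}{\log(2n)}\Big\}$$

*for some model satisfying Assumptions 1–4.*

*(b) Let every $k_t$ be $1+e^{-|s-s'|}$. For integers $2\le N\le A^{T-1}$ and $d\ge1$, and $\Lambda\ge C\sqrt N$, the same holds with the bound*

$$c\min\Big\{1,\frac{\sqrt N}{d\,(4n)^{4/d}}\Big\}.$$

*The states have Euclidean norm at most $\sqrt2$ and dimension at most $2N+2d$.*

For $T=A=2$, part (a) uses just one baseline covariate and two intermediate covariates. Part (b) shows a curse of dimensionality for a standard kernel, and gives $\sqrt N/\log n$ when $d\asymp\log n$. In particular, no ball in the RKHS of any bounded kernel contains the optimal Q-functions of all these models, since Lemma 5 below would then give a polynomial rate.

Let $n^*(\epsilon)$ be the least sample size at which error $\epsilon$ is achievable uniformly under Assumptions 1–4, with the spaces and kernels known to the learner. Theorems 3 and 4(a) give our main result.

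**Corollary 1.** *For $\kappa\ge7$, $\Lambda\ge\sqrt{8A}$ and $\epsilon\le c$,*

$$c\,\frac{A^{(T-1)/2}}{\epsilon}\ \le\ \log n^*(\epsilon)\ \le\ C^T\Gamma(\log A)^{T-1}\ell(\epsilon)^{T-2}\,\frac{A^{(T-1)/2}}{\epsilon}.$$

At every fixed horizon, the powers of both $A$ and $1/\epsilon$ are therefore exact. Now fix $A,\mu,\kappa,\Lambda$. For $T=2$ we obtain $\log n^*\asymp1/\epsilon$. Since $\ell(\epsilon)^T\le1/\epsilon$, we also obtain, uniformly in $T$ and small $\epsilon$,

$$\log\log n^*(\epsilon)\asymp T+\log(1/\epsilon).$$

Our last theorem covers the Gaussian kernel on normalized states, where it is a multiple of $\exp(\langle s,s'\rangle/\sigma^2)$.

**Theorem 5.** *Let the state spaces range over compact subsets of unit spheres of any dimension, and replace Assumption 3 by $k_t=\exp(\langle s,s'\rangle/\sigma^2)$. Fix $T,A,\mu,\sigma$ and a sufficiently large $\Lambda$. For large $n$, the minimax error and the worst-case error of DKRR-DTR with $m\le\sqrt n$ both lie between $c/\log n$ and $C(\log\log n)^{3T}/\log n$. The constants depend only on the fixed parameters.*

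## 5. Conclusion

Smooth rewards and transitions suffice to learn an optimal DTR in any dimension, but only at a logarithmic rate in the worst case. Distributed kernel Q-learning nearly attains this rate, and no other hypothesis space can substantially improve it. Polynomial guarantees thus need further structure, such as realizability. Two gaps remain open: the logarithmic factors in Corollary 1, and the exact base of the exponential growth of $\log n^*$ in $T$.

## Appendix. Proofs

### A.1. Known tools

We use the following published facts.

**(F1)** (Bernstein and Markov; see DeVore and Lorentz 1993.) If $w$ has degree at most $D$ and $|w|\le M$ on $[-1,1]$, then $|w(z)|\le Me^{D|z|}$ on $\mathbb C$. On $(-1,1)$, $|w'(y)|\le M\min\{D^2,D/\sqrt{1-y^2}\}$. Every polynomial of degree at most $D$ has uniform distance at least $c/D$ from $|y|$ on $[-1,1]$.

**(F2)** (Gilyén et al. 2019.) For $0<\gamma\le1$ and $0<\delta\le1/2$, there is an odd polynomial $S_{\gamma,\delta}:[-1,1]\to[-1,1]$ of degree at most $C\gamma^{-1}\log(1/\delta)$ that is at least $1-\delta$ on $[\gamma,1]$.

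**(F3)** (Nisan and Szegedy 1994.) A polynomial within $1/3$ of OR on $\{0,1\}^N$ has degree at least $c\sqrt N$.

**(F4)** (Aronszajn 1950.) If $k\preceq b^2k'$, then $\|f\|_{k'}\le b\|f\|_k$. Products of kernels preserve $\preceq$. Composition with a map is a contraction into the RKHS of the pulled-back kernel.

**(F5)** (Pinelis 1994.) The mean of $n$ independent centered Hilbert-valued variables of norm at most $2$ has norm above $u$ with probability at most $2e^{-nu^2/8}$.

**(F6)** (Maurer 2016.) For $L$-Lipschitz maps $\varphi_i:\mathbb R^2\to\mathbb R$, any class of $\mathbb R^2$-valued functions $f$, and independent random signs,
$$E\sup_f\sum_i\varepsilon_i\varphi_i(f(x_i))\le\sqrt2L\,E\sup_f\sum_{i,j}\varepsilon_{ij}f_j(x_i).$$

We record a consequence of (F1). If $p$ has total degree at most $D$ and $|p|\le M$ on $x+[-1,1]^A$, then

$$|\partial_{v_1}\cdots\partial_{v_i}p(x)|\le M(eD)^i\prod_{j=1}^i\|v_j\|_\infty.\tag{4}$$

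Indeed, Cauchy's estimate at radius $i/D$ gives $|\partial_v^ip(x)|\le M\,i!\,(eD/i)^i$ for $\|v\|_\infty\le1$. Polarization costs a factor of at most $i^i/i!$.

### A.2. Polynomial approximation of the maximum

**Lemma 1.** *There is $\Omega$ with $1\le\Omega\le C\sqrt A\log A$ such that, for each $\eta\in(0,1]$, some polynomial of degree at most $\Omega/\eta$ is within $\eta$ of $\max_ax_a$ on $[-1,1]^A$.*

**Proof.** Fix $\theta\in[-1,1]$, $0<\gamma\le1$ and $0<\delta\le1/2$. Define the polynomial $\Psi$ by $\Psi(z^2)=S_{(2A)^{-1/2},\delta/2}(z)^2$. It has degree $D\le C\sqrt A\log(1/\delta)$, maps $[0,1]$ into itself, and is at least $1-\delta$ on $[1/(2A),1]$. Since $\Psi(0)=0$, (F1) gives $\Psi(y)\le2D^2y$. Put

$$O_{\theta,\gamma,\delta}(x)=\Psi\Big(\frac1{2A}\sum_a\Big[1+S_{\gamma/2,\,\delta/(2D^2)}\Big(\frac{x_a-\theta}2\Big)\Big]\Big)\in[0,1].$$

This is at most $\delta$ if $\max x\le\theta-\gamma$, and at least $1-\delta$ if $\max x\ge\theta+\gamma$. Its degree is at most $C\gamma^{-1}\sqrt A\log A\log^2(1/\delta)$.

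Run a randomized search for $I$ steps, starting from $[-1,1]$. At step $i=0,\dots,I-1$, the current interval has length $w_i=2(3/4)^i$ and some midpoint $\theta$. Delete its lowest quarter with probability $O_{\theta,w_i/4,2^{i-I}}(x)$, and otherwise delete its highest quarter. Let $p(x)$ be the expected final midpoint.

The probability of each search path is a product of polynomials. Hence $p$ is a polynomial of degree at most

$$C\sqrt A\log A\sum_{i<I}\frac{(I-i)^2}{w_i}\le\frac{C\sqrt A\log A}{w_I}.$$

The point $\max x$ is deleted at step $i$ with probability at most $2^{i-I}$, and the final error is then at most $w_i$. Thus $|p(x)-\max x|\le w_I+\sum_{i<I}2^{i-I}w_i\le3w_I$. Take the least $I$ with $3w_I\le\eta$. □

**Lemma 2.** *For integers $N\ge2$ and $D\ge1$, there is a signed measure $\Delta$ on $[-1,1]^N$ of total variation one that annihilates all polynomials of degree at most $D$ and satisfies*

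$$\int\max_iu_i\,d\Delta(u)\ge c\min\{1,\sqrt N/D\}.$$

**Proof.** By the Hahn–Banach and Riesz theorems, it suffices to prove this lower bound for the uniform distance $\epsilon$ between the maximum and any polynomial $p$ of degree at most $D$. We may assume $\epsilon\le1/10$. Put $b=10\epsilon$.

For $z\in\{0,1\}^N$, write $p(yz)=p(0)+yw(y)$, and let $M=\max_{[-1,1]}|w|$. We have $|w(y)|\le1+2\epsilon/|y|$, which is at most $1+8\epsilon D$ when $|y|\ge1/(4D)$. On the remaining interval, $|w'|\le2DM$ by (F1). Hence $M\le1+8\epsilon D+M/2$, so $M\le2+16\epsilon D$.

By (F1) and Cauchy's estimate at radius $2b$, the coefficients of $w$ satisfy $|w_j|b^j\le Me^{20\epsilon D}2^{-j}$. Therefore $\sum_{j\ge q}|w_j|b^j\le1/10$ for some integer $q\le C(1+\epsilon D)$ independent of $z$.

Let $p_{\le q}$ be the part of $p$ of degree at most $q$. Then $p_{\le q}(bz)/b$ is within $1/10$ of $p(bz)/b$, which is within $1/10$ of $\mathrm{OR}(z)$. By (F3), $1+\epsilon D\ge c\sqrt N$. This proves the claim when $N$ exceeds an absolute constant. For smaller $N$, restrict $p$ to $(y,-y,-1,\dots,-1)$ and use the last part of (F1). □

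### A.3. Approximation of the optimal Q-functions

**Lemma 3.** *Under Assumption 3, $\|1\|_t\le1$ and $\|fg\|_t\le\kappa^{t/2}\|f\|_t\|g\|_t$. If Assumption 4 also holds, then for fixed $a_{1:t}$ the map $f\mapsto E[f(s_{1:t+1})|x_t]$ from $\mathcal H_{t+1}$ to $\mathcal H_t$ has norm at most $\kappa^{t/2}\Lambda$.*

**Proof.** By (F4), $1\preceq K_t$ and $K_t^2\preceq\kappa^tK_t$. Restriction to the diagonal therefore maps $\mathcal H_t\otimes\mathcal H_t$ to $\mathcal H_t$ with norm at most $\kappa^{t/2}$. Apply it to $f\otimes g$ for the product. For the conditional expectation, apply it to $(I\otimes U)f$, where $U$ is the operator in Assumption 4. □

Put $W_0=\log(eA\Lambda\kappa^T)$. For $0<\beta\le1$ and $W\ge W_0$, let $\mathcal G_t(\beta,W)$ be the set of functions $f$ on $\mathcal S_1\times\cdots\times\mathcal S_t$ with $\|f\|_\infty\le1$ and the following property. For each $\eta\in(0,1]$ there is $g\in\mathcal H_t$ with

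$$\|f-g\|_\infty\le\eta,\qquad\log\|g\|_t\le W\eta^{-1-\beta}.$$

The main step is that maximization preserves the exponent $1+\beta$.

**Lemma 4.** *If $f_1,\dots,f_A\in\mathcal G_t(\beta,W)$, then $\max_af_a\in\mathcal G_t(\beta,C\Omega W/\beta)$.*

**Proof.** *Construction.* Fix $J\ge1$. For $1\le j\le J$, let $g_j\in\mathcal H_t^A$ consist of approximants of $f_1,\dots,f_A$ at accuracy $2^{-j}$. Put $g_0=0$ and $u_j=g_j-g_{j-1}$. Every coordinate of $u_j$ has sup norm at most $3\cdot2^{-j}$ and RKHS norm at most

$$U_j=2\exp(W2^{j(1+\beta)}).$$

Rescaling Lemma 1 gives polynomials $p_l$ of degree at most $\Omega2^l$ within $4\cdot2^{-l}$ of the maximum on $[-4,4]^A$. We take $p_0=0$. Then

$$\|p_J(g_J)-\max_af_a\|_\infty\le5\cdot2^{-J}.$$

Set $q=\lceil6e^2\Omega\rceil$ and $q_j=q2^{J-j}$. Expand $p_J(\sum_j\zeta_ju_j)$ in the variables $\zeta_1,\dots,\zeta_J$. Keep only the monomials whose degree in $\zeta_j$ is below $q_j$ for every $j$, and then set all $\zeta_j=1$. Call the result $G$. Thus the fine increments, which have large norms, appear only to low powers.

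*Approximation error.* Write $p_J=\sum_{l=1}^J\phi_l$ with $\phi_l=p_l-p_{l-1}$, so that $|\phi_l|\le12\cdot2^{-l}$ on $[-4,4]^A$. The truncation is linear, so we treat each $\phi_l$ separately.

Fix a point of the state space, and put $F(\zeta)=\phi_l(\sum_j\zeta_ju_j)$. For $\zeta\in[0,1]^J$, the argument lies in $[-3,3]^A$. By (4), for every multi-index $\alpha$,

$$|\partial^\alpha F(\zeta)|\le12\cdot2^{-l}\prod_j\omega_j^{\alpha_j},\qquad\omega_j=3e\Omega2^{l-j}.$$

In the variable $\zeta_j$, truncating and evaluating at $1$ equals evaluating at $1$ minus the Taylor remainder

$$\int_0^1\frac{(1-\zeta_j)^{q_j-1}}{(q_j-1)!}\,\partial_j^{q_j}(\cdot)\,d\zeta_j.$$

Expand the product of these $J$ operators. The truncation differs from $F(1,\dots,1)=\phi_l(g_J)$ by at most

$$12\cdot2^{-l}\Big[\prod_j\Big(1+\frac{\omega_j^{q_j}}{q_j!}\Big)-1\Big].\tag{5}$$

We have $e\omega_j/q_j\le2^{-(J-l+1)}$ and $q_j\ge3(J-j+1)$. Hence

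$$\frac{\omega_j^{q_j}}{q_j!}\le8^{-(J-l+1)(J-j+1)}\le8^{-1}\,8^{l-J}\,8^{j-J}.$$

These terms sum over $j$ to at most $8^{l-J}/7$, so the bracket in (5) is at most $8^{l-J}/3$. Summing (5) over $l$ gives $\|G-p_J(g_J)\|_\infty\le6\cdot2^{-J}$. Therefore

$$\|G-\max_af_a\|_\infty\le11\cdot2^{-J}.$$

*Norm.* The coefficient of $\zeta^\alpha$ in the expansion is a linear combination of $A^{|\alpha|}$ products, each containing $\alpha_j$ coordinates of $u_j$ for every $j$. Since $|p_J|\le8$ on $[-4,4]^A$, (4) bounds each scalar coefficient by $8(e\Omega2^J)^{|\alpha|}$. Lemma 3 and summation over $\alpha_j<q_j$ give

$$\|G\|_t\le8\prod_j\big(e\Omega2^JA\kappa^{t/2}U_j\big)^{q_j}.$$

Using $W\ge W_0$ and $J\le\sum_{j=1}^J2^{j\beta}\le2^{J\beta+1}/\beta$, we obtain

$$\log\|G\|_t\le C\sum_{j=1}^Jq2^{J-j}\big(J+W2^{j(1+\beta)}\big)\le\frac{C\Omega W}{\beta}\,2^{J(1+\beta)}.$$

Take the least $J$ with $11\cdot2^{-J}\le\eta$. □

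**Proof of Theorem 1.** All statements below hold for each fixed sequence of earlier treatments. We repeat treatments if there are fewer than $A$.

Let $p$ be the polynomial of Lemma 1, of degree $D\le\Omega/\eta$. By (4) and Lemma 3, applying $p$ to the final mean rewards gives a function of norm at most

$$\sum_{i\le D}\frac{2(eD)^i}{i!}(A\Lambda\kappa^{T/2})^i\le2e^{eD}(A\Lambda\kappa^{T/2})^D.$$

Thus $V_T^*\in\mathcal G_T(\beta,C\Omega W_0)$ for every $\beta$.

Conditional expectation contracts the sup norm. By (1) and Lemma 3, $V^*_{t+1}\in\mathcal G_{t+1}(\beta,W)$ therefore implies $Q_t^*\in\mathcal G_t(\beta,2W)$. Alternating this step with Lemma 4 gives

$$Q_t^*\in\mathcal G_t\big(\beta,\ W_0(C\Omega)^{T-t}\beta^{-(T-t-1)}\big).$$

Choose $\beta=1/\ell(\epsilon)$, so that $\epsilon^{-\beta}\le e^T$, and use $W_0\le T\Gamma$. □

### A.4. Error decomposition for DKRR-DTR and MD-DTR

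This subsection uses only Assumptions 1–2 and the bound $\bar K_t\le1$. Telescoping (1) gives the standard identity (Murphy 2005)

$$\mathrm{Reg}(\pi)=\sum_tE_\pi\big[V_t^*(h_t)-Q_t^*(h_t,\pi_t(h_t))\big].\tag{6}$$

If $\pi_t$ is greedy for $Q_t$, the $t$-th integrand is at most $2\max_a|Q_t-Q_t^*|(h_t,a)$. Each integrand is at most $2$, and so is the regret. For $F\ge0$, Assumption 2 gives

$$E\max_aF(h_t,a)\le\mu EF(x_t),\qquad E_\pi\max_aF(h_t,a)\le\mu^tEF(x_t).\tag{7}$$

Write $y^*=R_t+V_{t+1}^*(h_{t+1})$.

**Lemma 5.** *Let $B\ge1$ and $2Bn_0^{-1/8}\le\epsilon_0\mu^{-T/2}$. Suppose there are $g_t$ with $\|g_t\|_{\mathcal F_t}\le B$ and $\|g_t-Q_t^*\|_\infty\le\epsilon_0\mu^{-t/2}$. Then DKRR-DTR has generalization error at most*

$$8T^22^{T/2}\epsilon_0+12mTe^{-\sqrt{n_0}/32}.$$

**Proof.** Write $\varphi_x=\bar K_t(x,\cdot)$ and $L_t=E[\varphi_{x_t}\otimes\varphi_{x_t}]$. With $\hat E$ the average on one machine, define

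$$\hat L_t=\hat E[\varphi_{x_t}\otimes\varphi_{x_t}],\qquad \check L_t=\hat E\sum_ap_t(a|h_t)\,\varphi_{(h_t,a)}\otimes\varphi_{(h_t,a)},\qquad z_t=\hat E[(y^*-Q_t^*)\varphi_{x_t}].$$

Apply (F5), using the Hilbert–Schmidt norm for operators. Outside an event of probability $6mTe^{-\sqrt{n_0}/32}$, the norms of $\hat L_t-L_t$, $\check L_t-L_t$ and $z_t$ are at most $\lambda/2$ for all machines and stages. Then

$$L_t+\lambda\preceq2(\hat L_t+\lambda),\qquad \check L_t\preceq L_t+\lambda.$$

The rest of the argument is deterministic, which permits the reuse of data.

Put $e_t=\|(L_t+\lambda)^{1/2}(\bar Q_t-g_t)\|_{\mathcal F_t}$ and $e_{T+1}=0$. With $b=y-y^*+Q_t^*-g_t$, a local solution $f$ satisfies

$$f-g_t=(\hat L_t+\lambda)^{-1}\big(-\lambda g_t+z_t+\hat E[b\varphi_{x_t}]\big).$$

The Cauchy–Schwarz inequality gives $\|(\hat L_t+\lambda)^{-1/2}\hat E[b\varphi_{x_t}]\|\le(\hat Eb^2)^{1/2}$. Assumption 2 and $\check L_{t+1}\preceq L_{t+1}+\lambda$ give

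$$(\hat Eb^2)^{1/2}\le2\epsilon_0\mu^{-t/2}+\sqrt\mu\,e_{t+1}.$$

Also $\|(\hat L_t+\lambda)^{-1/2}(z_t-\lambda g_t)\|\le2B\sqrt\lambda$. Averaging over the machines yields

$$\mu^{t/2}e_t\le\sqrt2\big(3\epsilon_0+\mu^{(t+1)/2}e_{t+1}\big).$$

Thus $\mu^{t/2}e_t\le3T2^{T/2}\epsilon_0$. By (6) and (7), the regret is at most $2\sum_t(\mu^{t/2}e_t+\epsilon_0)$. On the exceptional event it is at most $2$. □

**Lemma 6.** *Let $n\ge T$. Suppose there are $g_t$ with $\|g_t\|_{\mathcal F_t}\le B$ and $\|g_t-Q_t^*\|_\infty\le\epsilon_0$. Then MD-DTR has generalization error at most*

$$2\cdot5^T\epsilon_0+CT^3(4\mu^2/\epsilon_0)^{T+1}B^2n^{-1/2}.$$

**Proof.** Let $\delta_t$ be the probability, over a new $x_t$, that $|\hat Q_t-g_t|>3\eta_t$, and let $\delta_{T+1}=0$. Condition on the folds used for stages after $t$.

For $t<T$, (7) shows that $|y-y^*|\le3\eta_{t+1}+\epsilon_0$ outside a set of probability $\mu\delta_{t+1}$. On that set $|y-y^*|\le2$. For $t=T$ we have $y=y^*$. Since $E[y^*|x_t]=Q_t^*$, every function $w(x_t)$ with $|w|\le1$ satisfies

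$$|E[(y-g_t)w]|\le\eta_tE|w|+2\mu\delta_{t+1}.\tag{8}$$

Let $J(f,f')$ be the population version of the objective in (2). By (8), $J(g_t,f')\le2\mu\delta_{t+1}$ for all $f'$. With $w=\psi_t(g_t-\hat Q_t)$, (8) also gives

$$J(\hat Q_t,g_t)\ge E\big[(|g_t-\hat Q_t|-2\eta_t)|w|\big]-2\mu\delta_{t+1}\ge\eta_t\delta_t-2\mu\delta_{t+1}.$$

Let $Z_t$ be the uniform deviation of the empirical objective from $J$. The definition of $\hat Q_t$ now implies

$$\eta_t\delta_t\le4\mu\delta_{t+1}+2Z_t.$$

The integrand in (2) is $CB/\epsilon_0$-Lipschitz in $(f,f')\in[-B,B]^2$ and vanishes at the origin. Symmetrization and (F6) give $EZ_t\le CB^2\epsilon_0^{-1}\sqrt{T/n}$. Iterating, $E\delta_t\le T(4\mu/\epsilon_0)^T\max_jEZ_j$.

Finally, (6) and (7) bound the regret by $\sum_t(8\eta_t+2\mu^t\delta_t)$, and $8\sum_t\eta_t\le2\cdot5^T\epsilon_0$. □

### A.5. Deriving generalization errors

Collect the approximants of Theorem 1 over all treatment sequences into one function $g_t\in\mathcal F_t$. This multiplies the norm bound by at most $(\kappa A)^{T/2}$. At the last stage take $g_T=r_T$.

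**Proof of Theorem 2.** Take $\epsilon_0=\epsilon/(16T^22^{T/2})$, and apply Theorem 1 at accuracy $\epsilon_0\mu^{-t/2}$. Since $\ell(\epsilon_0\mu^{-t/2})\le C\ell(\epsilon)\log\mu$ and $A\le\mu$, we may take

$$\log B=\Gamma(C\sqrt\mu\log^2\mu)^T\ell(\epsilon)^{T-2}/\epsilon.$$

With a larger constant in the theorem, the hypothesis of Lemma 5 holds. Both terms of its bound are then at most $\epsilon/2$. □

**Proof of Theorem 3.** Take $\epsilon_0=\epsilon/(4\cdot5^T)$, so that $\ell(\epsilon_0)\le4\ell(\epsilon)$. Theorem 1 allows

$$\log B=C^T\Gamma(\sqrt A\log A)^{T-1}\ell(\epsilon)^{T-2}/\epsilon.$$

Lemma 6 gives error at most $\epsilon$ once $\log n\ge C\log B+CT\log(\mu/\epsilon_0)$. The stated condition implies this. □

### A.6. Lower bounds

The next lemma hides a rapidly varying treatment effect behind two distributions that the kernel barely distinguishes.

**Lemma 7.** *Let $\mathcal S_1=[0,1]$, $k_1=1+e^{-|s-s'|}$ and $R_1=0$. Fix stages $2,\dots,T$, not depending on $x_1$, that satisfy Assumptions 1–4 with $\Lambda\ge3$ and $k_2(s,s)\le2$. Let $\Delta$ be a signed measure on $\mathcal S_2$ with total mass zero, total variation one, and*

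$$\iint k_2\,d\Delta\,d\Delta\le(4n)^{-2}.\tag{9}$$

*Suppose $v=\int V_2^*\,d\Delta>0$. Then every learner has generalization error at least $v/4$ for some first transition satisfying Assumption 4.*

**Proof.** Let $s_1$ and $a_1$ be uniform. Divide $[0,1]$ into $2n$ equal intervals. On the $j$-th interval, let $\xi$ be the symmetric tent of height one multiplied by a sign $b_j$. The RKHS of $e^{-|s-s'|}$ on $\mathbb R$ has squared norm $\frac12\int(f^2+f'^2)$, so $\|\xi\|_1\le4n$.

Put $\chi(1)=1$ and $\chi(a)=-1$ for the other treatments. Define the probability measures

$$\rho_2(\cdot|s_1,a_1)=|\Delta|+\chi(a_1)\xi(s_1)\Delta.$$

For $\|g\|_{k_2}\le1$, we have $|\int g\,d|\Delta||\le\sqrt2$, and (9) gives $|\int g\,d\Delta|\le1/(4n)$. The transition therefore has norm at most $\sqrt2+1\le\Lambda$. Moreover,

$$V_1^*(s_1)-Q_1^*(s_1,a)=v\big(|\xi(s_1)|-\chi(a)\xi(s_1)\big).$$

Draw the signs independently and uniformly. At least $n$ intervals contain no observed $s_1$, and their signs remain uniform given the data. The mean of $|\xi|$ on each interval is $1/2$. By (6), the average regret is at least $v/4$. □

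**Proof of Theorem 4.** (a) For $2\le t\le T+1$, let $\mathcal S_t=[-1,1]^{A^{T-t+1}}$. For $2\le t\le T$, split $s_t$ into $A$ equal blocks $s_t^{(a)}$, and let $s_{t+1}=s_t^{(a_t)}$. The only nonzero reward is $R_T=s_{T+1}$. Then $V_2^*$ is the largest of the $N=A^{T-1}$ coordinates of $s_2$.

With $\Phi$ from (3), start from the auxiliary kernel $k_{T+1}(s,s')=ss'$ and define

$$k_t(s,s')=\Phi\Big(\frac1A\sum_ak_{t+1}(s^{(a)},s'^{(a)})\Big),\qquad 2\le t\le T.$$

Since $\Phi(2)<2$, these kernels are bounded by $2$ and satisfy Assumption 3. The linear coefficient of $\Phi$ is $1/8$, so $k_{t+1}(s^{(a)},s'^{(a)})\preceq8A\,k_t(s,s')$. By (F4), the final reward and the transitions from stage 2 onward satisfy Assumption 4.

Write $k_2(s,s')=\sum_\alpha c_\alpha s^\alpha s'^\alpha$, where $c_\alpha\ge0$. Substitute $2$ for every product $s_is_i'$ in the recursion. This shows that $\sum_\alpha c_\alpha2^{|\alpha|}\le2$. The measure of Lemma 2 therefore satisfies

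$$\iint k_2\,d\Delta\,d\Delta\le\sum_{|\alpha|>D}c_\alpha\le2^{-D}.$$

Take $D=\lceil2\log_2(4n)\rceil$ and apply Lemma 7.

(b) Given $u\in[-1,1]^N$, draw independent uniform signs $\varepsilon_i$ and angles $\vartheta_j$. Let $s_2=(w,z)$, where

$$w=N^{-1/2}\big(u_i,\varepsilon_i\sqrt{1-u_i^2}\big)_{i\le N},\qquad z=d^{-1/2}(\cos\vartheta_j,\sin\vartheta_j)_{j\le d}.$$

Let $\tilde\Delta$ be the image of the measure of Lemma 2 under this randomization. It has total variation one, since $w$ determines $u$. Averaging over the signs shows that it annihilates polynomials in $w$ of degree at most $D$.

Let all later state spaces be single points. The only nonzero reward is $R_T=u_{\iota(a_{2:T})}$, for a fixed map $\iota$ onto $\{1,\dots,N\}$. Thus $V_2^*=\max_iu_i$.

The Laplace kernel is a Gaussian scale mixture: $e^{-|y|}=Ee^{-\tau|y|^2}$, where $\tau>0$ has a law independent of the dimension. As $|s_2|^2=2$, expanding the exponential gives $k_2\succeq E[2\tau e^{-4\tau}]\langle s,s'\rangle$. Hence $\|r_T\|_T\le C\sqrt N$.

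It remains to check (9). For fixed $\tau$, the double integral of $e^{-\tau|s-s'|^2}$ against $\tilde\Delta$ is a product of a factor for $w$ and a factor for $z$, both in $[0,1]$. If $\tau\le D/(4e)$, the first factor is at most the Poisson tail

$$e^{-2\tau}\sum_{j>D}\frac{(2\tau)^j}{j!}\le\Big(\frac{2e\tau}D\Big)^D\le2^{-D}.$$

If $\tau>D/(4e)$, use $|1-e^{i\vartheta}|\ge2|\vartheta|/\pi$ on $[-\pi,\pi]$. It bounds the second factor by

$$\Big(\frac{\pi d}{16\tau}\Big)^{d/2}\le\Big(\frac{3d}D\Big)^{d/2}.$$

For $D=\lceil3d(4n)^{4/d}\rceil$, both bounds are at most $(4n)^{-2}$. Lemmas 2 and 7 finish the proof. □

### A.7. The Gaussian kernel

**Proof of Theorem 5.** Here constants may depend on the fixed parameters. A tilde marks objects built from $\tilde k=\Phi(\langle s,s'\rangle)$, which satisfies Assumption 3. Comparing coefficients gives $k_t\preceq C\tilde k$ and $k_t^2\preceq C\tilde k$. Thus $r_t$ has bounded norm in $\tilde{\mathcal H}_t$. By the proof of Lemma 3, conditional expectation maps $\mathcal H_{t+1}$ boundedly into $\tilde{\mathcal H}_t$.

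Conversely, let $f\in\tilde{\mathcal H}_t$ have norm at most $e^D$, with $D\ge2$. Split the power series of $\tilde K_t$ into the terms of degree at most $M$ in every $\langle s_j,s_j'\rangle$, and the remainder. The first kernel is $\preceq e^{CM\log M}K_t$, and the second is bounded by $C2^{-M}$. Split $f$ accordingly, with $M$ a large constant multiple of $D$. This places $f$ within $e^{-D}$ of a function of $\mathcal H_t$-norm at most $e^{CD\log D}$. Hence, for $W\ge2$, $\gamma>0$ and $\beta+\gamma\le1$,

$$\tilde{\mathcal G}_t(\beta,W)\subset\mathcal G_t\big(\beta+\gamma,\ C\gamma^{-1}W\log W\big).$$

Repeat the proof of Theorem 1, starting from $\beta=\gamma=1/(2T\log(e/\epsilon))$. Take maxima in $\tilde{\mathcal H}_t$, and use this inclusion before each conditional expectation and once at the end. There are at most $T$ inclusions and $T$ maxima. We obtain approximants in $\mathcal H_t$ of log-norm at most $C\epsilon^{-1}\log^{3T}(e/\epsilon)$. Lemma 5 gives the upper bound.

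For the lower bound, repeat the proof of Lemma 7 with $s_1$ uniform on $2n$ orthonormal vectors and $\xi=\pm1$ on them. Their Gram matrix dominates $(e^{1/\sigma^2}-1)I$, so $\|\xi\|_1\le C\sqrt n$. Use the construction of Theorem 4(b) with $N=2$ and $s_2=w$. The rewards have bounded norm, and

$$\iint k_2\,d\tilde\Delta\,d\tilde\Delta\le\sum_{j>D}\frac{\sigma^{-2j}}{j!}\le C2^{-D}.$$

With $D=\lceil C\log n\rceil$, the transition has bounded norm, and Lemma 2 gives error at least $c/\log n$. □

## References

Aronszajn N (1950) Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.

Blanchet J, Hamoudi Y, Szegedy M, Wang G (2025) Non-linear quantum Monte Carlo. arXiv:2502.05094.

DeVore RA, Lorentz GG (1993) *Constructive Approximation*. Springer.

Dürr C, Høyer P (1996) A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

Giles MB (2015) Multilevel Monte Carlo methods. *Acta Numerica* 24.

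Gilyén A, Su Y, Low GH, Wiebe N (2019) Quantum singular value transformation and beyond. *STOC*.

Goel S, Kanade V, Klivans A, Thaler J (2017) Reliably learning the ReLU in polynomial time. *COLT*.

Grünewälder S, Lever G, Baldassarre L, Pontil M, Gretton A (2012) Modelling transition dynamics in MDPs with RKHS embeddings. *ICML*.

Hu H, Simchi-Levi D (2026) Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.

Laber EB, Linn KA, Stefanski LA (2014) Interactive model building for Q-learning. *Biometrika* 101.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Long J, Han J, E W (2022) An $L^2$ analysis of reinforcement learning in high dimensions with kernel and neural network approximation. arXiv:2104.07794.

Maurer A (2016) A vector-contraction inequality for Rademacher complexities. *ALT*.

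Murphy SA (2005) A generalization error for Q-learning. *J. Mach. Learn. Res.* 6.

Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Singh R, Xu L, Gretton A (2021) Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950.

Sun Y, Wang G, Blanchet J (2026) Optimal quantum speedups for repeatedly nested expectation estimation. Preprint.

Syed Y, Wang G (2023) Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

Wang D, Wang Y, Lin SB (2023) Kernel-based distributed Q-learning: A scalable reinforcement learning approach for dynamic treatment regimes. arXiv:2302.10434.

Yang Z, Jin C, Wang Z, Wang M, Jordan MI (2020) Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*.

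Yatracos YG (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

Zhang Y, Lee JD, Jordan MI (2016) $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*.
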